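# Worst-Case Convergence Exponents of Variable Metric Bundle-Type Methods for Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bundle-type methods that apply variable metric steps and an Armijo line search to the Moreau-Yosida regularization of a convex function, using approximate function values and subgradients. We assume that a minimizer exists within distance $R$ of the starting point, that the tolerances are small and summable, and that the matrices have eigenvalues in a fixed interval $[\beta,M]$ with $0<\beta<M$. The worst-case error after $k$ outer iterations, over all dimensions, is shown to have exact order $R^2k^{-\theta}$ for an explicit $\theta<1$. If the secant equation is also imposed, we determine the exponent within a factor of about five, for large $M/\beta$, an Armijo constant below $1/2$, and a small enough regularization parameter. As a consequence of the first result, gradient descent with relative error $\alpha\in(0,1)$ and a constant step below $2/((1+\alpha)L)$ on $L$-smooth convex functions has exact worst-case order $k^{-\sqrt{1-\alpha^2}}$.

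## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nondifferentiable, and suppose that the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in R^n \tag{1}$$

has a solution $\bar x$, with optimal value $f^*$. For $\lambda>0$, the Moreau-Yosida regularization

$$F(x)=\min_{z\in R^n}\{f(z)+(2\lambda)^{-1}\|z-x\|^2\} \tag{2}$$

is convex and has the same minimizers and minimum as $f$. Its gradient $G(x)=\lambda^{-1}(x-p(x))$, where $p(x)$ attains the minimum in (2), is $\lambda^{-1}$-Lipschitz; see [1].

Fukushima and Qi [2] and Mifflin, Sun, and Qi [3] solve (1) by Newton and quasi-Newton steps on $F$. Shen, Pang, and Li [4] adapt the method of [3] to approximate values and subgradients of $f$. Their direction is $-B_k^{-1}G^a(x^k)$, where $G^a$ approximates $G$, and they allow any positive definite update of $B_k$ that satisfies the secant equation. They show that accumulation points are optimal when

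$$\beta I\preceq B_k\preceq MI\quad\text{for all }k. \tag{3}$$

The lower bound is a hypothesis of [4, Theorem 2], and the upper bound is used in its proof. Their rate of convergence needs regularity and semismoothness at the solution. We ask what rate follows from (3) alone, in terms of the initial distance $R=\|x^1-\bar x\|$.

One might expect $O(R^2/k)$, which is the answer for a constant matrix. The known results of this order need further assumptions. Bonettini et al. [5], Salzo [6], and Cristofari [7] restrict the change of the metric between iterations, so that the iterates are quasi-Fejér monotone. Lee and Wright [8] allow arbitrary bounded metrics, but their bound depends on how far the initial level set extends from the solution set.

A closely related model is gradient descent with relative errors. Uschmajew and Vandereycken [9] treat both models under strong convexity. Vernimmen and Glineur [10] treat relative errors in the convex case and find the range of convergent stepsizes, but they bound the gradient norm in terms of the initial function gap. Lower bounds for the relative-error oracle are studied by Vasin and Gasnikov [11]. To our knowledge, the order of the function error in terms of $R$ has not been determined for either method.

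We show that it is not $1/k$. Let $0<\beta<M$, let $\delta\in(0,1)$ be the Armijo constant, and put

$$\theta=\frac{2\sqrt{\beta M}}{\beta+M+(\delta^{-1}-1)\,\ell^{-1}(\ell-\beta)(M-\ell)},\qquad \ell=\min\Big\{\max\Big\{\beta,\frac1{2\lambda}\Big\},\sqrt{\beta M}\Big\}. \tag{4}$$

For small summable tolerances, every run satisfying (3) has error $O(R^2k^{-\theta})$, with a constant independent of $f$ and $n$ (Theorem 4). This order is attained in dimension $O(k)$, and any larger exponent is already ruled out in dimension $O(\log\log k)$ (Theorem 6). With $\kappa=M/\beta$, the two extreme cases of (4) are

$$\theta=\frac{2\sqrt\kappa}{\kappa+1}\quad\text{if }2\lambda\beta\ge1,\qquad \theta=\frac{2\delta\sqrt\kappa}{(\sqrt\kappa-1)^2+2\delta\sqrt\kappa}\quad\text{if }2\lambda\sqrt{\beta M}\le1 .$$

For example, $M=1/\lambda$, $\kappa=9$, and $\delta=1/4$ give $\theta=3/11$.

Two effects account for (4). A changing metric can decrease $F$ while carrying the iterates away from $\bar x$, to a distance of order $k^{(1-\theta)/2}$. When long steps are allowed, an oscillation can also waste all but a fraction $\delta$ of the predicted decrease.

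The examples of Theorem 6 do not obey the secant equation, but imposing it does not restore the rate $1/k$. If $\delta<1/2$, $\kappa\ge10^4$, and $\lambda\sqrt{\beta M}\le1$, the worst-case exponent under the update rule of [4] lies between $1.99\,\delta/\sqrt\kappa$ and $10\,\delta/\sqrt\kappa$ (Theorem 7). Corollary 8 gives the application to relative errors.

We use the following notation.

(i) $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.

(ii) $\Delta$ is the forward difference, so that $\Delta x^k=x^{k+1}-x^k$.

(iii) $C$ and $c$ are positive constants that may change from line to line.

Section 2 collects the properties of the bundle approximations, and Section 3 states the algorithm. The upper bound is proved in Section 4 and the lower bounds in Section 5.

## 2. The Approximations of $F$ and $G$

At a point $x$, the bundle subalgorithm of [4] builds a polyhedral function $f_a\le f$ from approximate cuts, possibly aggregated. It returns

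$$p^a(x)=\arg\min_z\{f_a(z)+(2\lambda)^{-1}\|z-x\|^2\},\qquad G^a(x)=\lambda^{-1}(x-p^a(x)),$$

the optimal value $F_a(x)$ of this subproblem, and a number

$$F^a(x)\ge f(p^a(x))+\tfrac\lambda2\|G^a(x)\|^2 .$$

We write $a(x)=F^a(x)-F_a(x)$ for the gap. Three properties will be needed.

**(P1)** For every $y\in R^n$,

$$F_a(x)+\langle G^a(x),y-x\rangle\le F(y)\le F^a(x)+\langle G^a(x),y-x\rangle+(2\lambda)^{-1}\|y-x\|^2 .$$

Since $G^a(x)\in\partial f_a(p^a(x))$, the affine function $f_a(p^a(x))+\langle G^a(x),\cdot-p^a(x)\rangle$ lies below $f$. Its regularization is the left side of (P1). The right inequality follows by using $z=p^a(x)$ in the definition of $F(y)$. Thus the subalgorithm is an inexact oracle in the sense of Devolder, Glineur, and Nesterov [12].

**(P2)** For the data returned at any two points $x$ and $x'$,

$$F^a(x)\ge F_a(x')+\langle G^a(x'),x-x'\rangle+\tfrac\lambda2\|G^a(x)-G^a(x')\|^2 .$$

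To see this, combine the lower bound of (P1) at $x'$ with the upper bound at $x$, taking $y=x-\lambda(G^a(x)-G^a(x'))$. This is an inexact form of the interpolation inequality of [13].

**(P3)** If $a(x)\le\frac\lambda4\|G^a(x)\|^2$, then

$$\tfrac\lambda4\|G^a(x)\|^2\le F_a(x)-f^*\le\langle G^a(x),x-\bar x\rangle,\qquad F^a(x)-f^*\le2(F_a(x)-f^*).$$

The upper bound in (P1) with $y=x-\lambda G^a(x)$ gives $\frac\lambda2\|G^a(x)\|^2\le F_a(x)-f^*+a(x)$. This yields the first and last inequalities. The middle one is the lower bound in (P1) with $y=\bar x$.

## 3. The Variable Metric Bundle-Type Algorithm

Fix $\lambda>0$, $\delta,\upsilon\in(0,1)$, $0<\beta<M$, and tolerances $m_k\ge0$ with $\sum m_k<\infty$. We write $g^k=G^a(x^k)$ and $a_k=a(x^k)$.

*Step 1 (initialization).* Choose $x^1$, obtain data with $a_1\le m_1\|g^1\|^2$, and set $k=1$.

*Step 2 (direction).* If $g^k=0$, stop. Otherwise choose a symmetric $B_k$ satisfying (3) and put $d^k=-B_k^{-1}g^k$.

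*Step 3 (line search).* For $t=1,\upsilon,\upsilon^2,\dots$, obtain data at $x=x^k+td^k$ with $a(x)\le m_{k+1}\|G^a(x)\|^2$, until

$$F_a(x^k+td^k)\le F^a(x^k)+\delta t\langle g^k,d^k\rangle. \tag{5}$$

Call the accepted value $t_k$.

*Step 4 (update).* Put $x^{k+1}=x^k+t_kd^k$ and keep the data obtained there. Increase $k$ by one and return to Step 2.

The acceptance test of [4] implies the gap tests above. A run is called *exact* if it uses $F_a=F^a=F$ and $G^a=G$, which pass every such test. It is called a *secant run* if it follows the update rule of [4]:

$$B_{k+1}\Delta x^k=\Delta g^k\ \text{ if }\langle\Delta x^k,\Delta g^k\rangle>0,\qquad B_{k+1}=N\ \text{ otherwise}, \tag{6}$$

where $N$ is a fixed matrix.

The following lemma describes the steps that (3) permits.

**Lemma 1.** *Let $S$ and $Y$ be real matrices of the same size. There is a symmetric $B$ with $\beta I\preceq B\preceq MI$ and $BS=Y$ if and only if $S^TY$ is symmetric and*

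$$\beta M\,S^TS+Y^TY\preceq(\beta+M)S^TY. \tag{7}$$

*Proof.* Necessity follows from $(B-\beta I)(MI-B)\succeq0$.

For sufficiency, define $\Gamma$ on the range of $S$ by $\Gamma Sv=(2Yv-(\beta+M)Sv)/(M-\beta)$. By (7), $\Gamma$ is well defined and has norm at most one. Since $S^TY$ is symmetric, $\langle\Gamma u,u'\rangle=\langle u,\Gamma u'\rangle$ on its domain. Krein's extension theorem [14] states that such a map extends to a symmetric operator of norm at most one on the whole space. Take $B=\frac12((\beta+M)I+(M-\beta)\Gamma)$. □

## 4. Convergence Analysis

Put

$$\bar t=\min\{1,\,2\upsilon(1-\delta)\lambda\beta\},\qquad \bar m=\min\{\lambda/4,\ \delta\bar t/(2M)\}.$$

In this section we assume $m_k\le\bar m$ for all $k$. Any summable sequence satisfies this from some index on, and the results then apply from that index. We treat infinite runs; for a finite run the same estimates hold up to its last index. Let

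$$E_k=F_a(x^k)-f^*,\qquad D_k=E_k-E_{k+1},\qquad q_k=-\langle g^k,\Delta x^k\rangle,\qquad e^k=x^k-\bar x .$$

**Lemma 2.** *We have $t_k\ge\bar t$ and $\delta q_k\le D_k+a_k$. The sequence $E_k$ is nonincreasing, $E_1\le R^2/(2\lambda)$, and $\sum_k\|g^k\|^2\le2ME_1/(\delta\bar t)$.*

*Proof.* We have $\beta\|d^k\|^2\le-\langle g^k,d^k\rangle$ and $F_a\le F$. Hence, by (P1), the test (5) is passed whenever $t\le2(1-\delta)\lambda\beta$, and so $t_k\ge\bar t$.

The inequality $\delta q_k\le D_k+a_k$ restates (5). Since $q_k\ge\bar t\|g^k\|^2/M$, we have $a_k\le\delta q_k/2$, and therefore $D_k\ge\delta\bar t\|g^k\|^2/(2M)$. Summing and using $E_k\ge0$, from (P3), gives the last claim. Finally, $E_1\le F(x^1)-f^*\le R^2/(2\lambda)$. □

Divide $f$ and $B_k$ by $\sqrt{\beta M}$, and multiply $\lambda$ and $m_k$ by the same number. This changes neither the iterates, nor $\theta$, nor the hypotheses. In the proofs we may therefore assume $\beta M=1$, so that $\beta\le\ell\le1$. Define

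$$\sigma=\beta+M>2,\qquad \omega=\frac{1-\ell}{\ell},\qquad \gamma=\frac{(1-\ell)^2}{\ell},\qquad K=\gamma+\frac{\sigma-2-\gamma}{\delta}.$$

Then

$$\sigma-2-\gamma=\frac{(\ell-\beta)(M-\ell)}{\ell}\ge0,\qquad K>0,\qquad \theta(2+K)=2. \tag{8}$$

The next estimate combines the two interpolation inequalities between consecutive iterates, as in the one-step analysis of [10]. Its new feature is the free vector $\zeta$, which will link the decrease of $F$ to the motion away from $\bar x$.

**Lemma 3.** *Let $\beta M=1$. For every $\zeta\in R^n$,*

$$KE_{k+1}+\tfrac\omega2\|g^{k+1}-\zeta\|^2\le KE_k+\tfrac\omega2\|g^k-\zeta\|^2-2\langle\Delta x^k+t_kg^k,\zeta\rangle+t_k\|\zeta\|^2+C(a_k+a_{k+1}),$$

*where $C$ depends only on $\lambda,\delta,\upsilon,\beta$.*

*Proof.* Write $t=t_k$, $b=d^k+g^k$, $y=\Delta g^k$, and $W=q_k-D_k$. Applied to $B_kd^k=-g^k$, inequality (7) gives $t\|b\|^2\le(\sigma-2)q_k$. By Lemma 2 and (8),

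$$t\|b\|^2\le\gamma(D_k+W)+(\sigma-2-\gamma)q_k\le KD_k+\gamma W+Ca_k. \tag{9}$$

We claim that

$$\gamma W\le t\|b-\zeta\|^2+\tfrac\omega2\big(\|g^k-\zeta\|^2-\|g^{k+1}-\zeta\|^2\big)+C(a_k+a_{k+1}). \tag{10}$$

If $\ell=1$, then $\gamma=\omega=0$ and (10) is trivial. If $\ell<1$, then $\ell\ge1/(2\lambda)$. Using (P2) in both orders, we obtain

$$W\le t\langle y,d^k\rangle-\frac{\|y\|^2}{4\ell}+a_k,\qquad -W\le-\frac{\|y\|^2}{4\ell}+a_{k+1}.$$

Multiply these by $\mu=1/((1-\ell)t)\ge1$ and by $\mu-1$, respectively, and add. Since $\gamma\mu=\omega/t$, it follows that

$$\gamma W\le\omega\langle y,d^k\rangle-\Big(\frac{2\omega}{t}-\gamma\Big)\frac{\|y\|^2}{4\ell}+\frac\omega t(a_k+a_{k+1}).$$

Now write $d^k=(b-\zeta)-(g^k-\zeta)$ and use

$$\omega\langle y,b-\zeta\rangle\le t\|b-\zeta\|^2+\frac{\omega^2}{4t}\|y\|^2,$$

$$-2\langle y,g^k-\zeta\rangle=\|g^k-\zeta\|^2-\|g^{k+1}-\zeta\|^2+\|y\|^2 .$$

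The total coefficient of $\|y\|^2$ is

$$\frac{\omega^2}{4t}+\frac\omega2-\frac1{4\ell}\Big(\frac{2\omega}t-\gamma\Big)=\frac{\omega(1+\ell)}{4\ell}\Big(1-\frac1t\Big)\le0,$$

which proves (10). Insert (10) into (9) and note that $t\|b\|^2-t\|b-\zeta\|^2=2\langle\Delta x^k+tg^k,\zeta\rangle-t\|\zeta\|^2$. □

**Theorem 4.** *Suppose that $\|x^1-\bar x\|\le R$, that (3) holds, and that the $m_k$ are summable and at most $\bar m$. Then every run, secant or not, satisfies*

$$\max\{F(x^k),f(p^a(x^k))\}-f^*\le CR^2k^{-\theta},\qquad \|x^k-\bar x\|\le CR\,k^{(1-\theta)/2}$$

*for all $k\ge1$. The constant $C$ depends only on $\lambda,\delta,\upsilon,\beta,M$, and $\sum m_k$.*

*Proof.* Let $\beta M=1$. Put $T_1=1$ and $T_{k+1}=T_k+t_k$, so that $\bar tk\le T_k\le k$. Define

$$\xi_k=\frac{1-\theta}{T_k},\qquad \zeta^k=\xi_ke^k,\qquad U_k=KE_k+\tfrac\omega2\|g^k-\zeta^k\|^2+\xi_k\|e^k\|^2 .$$

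Apply Lemma 3 with $\zeta=\zeta^k$ and add the identity

$$\xi_k\|e^{k+1}\|^2=\xi_k\|e^k\|^2+2\langle\Delta x^k,\zeta^k\rangle+\xi_k\|\Delta x^k\|^2 .$$

The terms in $\langle\Delta x^k,\zeta^k\rangle$ cancel. By (P3) and (8), $2\langle g^k,\zeta^k\rangle\ge2\xi_kE_k=\theta KE_k/T_k$. Hence

$$\begin{aligned}&KE_{k+1}+\tfrac\omega2\|g^{k+1}-\zeta^k\|^2+\xi_k\|e^{k+1}\|^2\\&\quad\le U_k-\frac{\theta t_k}{T_k}KE_k+\frac{(1-\theta)t_k}{T_k}\xi_k\|e^k\|^2+\xi_k\|\Delta x^k\|^2+C(a_k+a_{k+1}).\end{aligned} \tag{11}$$

Put

$$Z_k=T_k^{-3}\|e^k\|^2+T_k^{-1}\big(\|g^k\|^2+\|g^{k+1}\|^2\big).$$

We have $\|\Delta x^k\|\le\|g^k\|/\beta$, $\ \xi_k-\xi_{k+1}=\xi_kt_k/T_k+O(T_k^{-3})$, and

$$\|\zeta^{k+1}-\zeta^k\|=O\big(T_k^{-1}\|g^k\|+T_k^{-2}\|e^k\|\big).$$

Together with $T_k^{-2}\|e^k\|\|g^k\|\le Z_k$, these estimates give

$$\|g^{k+1}-\zeta^{k+1}\|^2=\|g^{k+1}-\zeta^k\|^2+O(Z_k),$$

$$(\xi_k-\xi_{k+1})\|e^{k+1}\|^2=\frac{t_k}{T_k}\xi_k\|e^k\|^2+O(Z_k).$$

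Also, $\xi_k\|\Delta x^k\|^2$ and $T_k^{-1}\|g^k-\zeta^k\|^2$ are $O(Z_k)$. Thus (11) becomes

$$U_{k+1}\le\Big(1-\frac{\theta t_k}{T_k}\Big)U_k+CZ_k+C(a_k+a_{k+1}).$$

By (P3) and the monotonicity of $E_k$, we have $a_k+a_{k+1}\le C(m_k+m_{k+1})U_k$. Moreover, $T_k^{-3}\|e^k\|^2\le CT_k^{-2}U_k$.

Let $V_k=T_k^\theta U_k$. Since $T_{k+1}^\theta\le T_k^\theta(1+\theta t_k/T_k)$ and $T_k^{\theta-1}\le1$,

$$V_{k+1}\le\big(1+C(T_k^{-2}+m_k+m_{k+1})\big)V_k+C\big(\|g^k\|^2+\|g^{k+1}\|^2\big).$$

The series $\sum T_k^{-2}$ and $\sum m_k$ converge. By Lemma 2, $V_1$ and $\sum\|g^k\|^2$ are at most $CR^2$. Therefore $V_k\le CR^2$ for all $k$, which bounds both $E_k$ and $\|e^k\|$. Finally, $F(x^k)$ and $f(p^a(x^k))$ are at most $F^a(x^k)\le f^*+2E_k$. □

## 5. Sharpness of the Exponent

Regularized maxima of linear functions are a standard source of lower bounds; see Guzmán and Nemirovski [15]. We choose the linear functions along a curve on the sphere, so that the iterates can spiral outward while $F$ decreases. The low-dimensional version uses the random Fourier features of Rahimi and Recht [16].

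**Lemma 5.** *Let $0<\vartheta<1$, $0\le\varepsilon\le1$, and $J\ge16$. Put $\rho_j=j^{-(1+\vartheta)/2}$ and $\eta_j=j^{-1/2}$. There are a polyhedral convex function $f_1\ge0$ on $R^{n_1}$ with $f_1(0)=0$ and points $y_1,\dots,y_J$ with the following properties.*

*Let $F_1$ be the regularization of $f_1$, let $h_j=\nabla F_1(y_j)$, and let $z_j$ be the proximal point of $y_j$. Then $f_1(z_j)\ge j^{-\vartheta}$, $\|y_j\|=O(j^{(1-\vartheta)/2})$, and*

$$\begin{aligned}-\langle h_j,\Delta y_j\rangle&=\rho_j^2\big[\vartheta+(\vartheta+\tfrac12)\eta_j+O(\eta_j^2)\big],\\ F_1(y_j)-F_1(y_{j+1})&=\rho_j^2\big[\vartheta+(\vartheta+\tfrac12)\eta_j+O(\eta_j^2)\big],\\ \|\Delta y_j\|^2&=\rho_j^2\big[1+\eta_j+O(\eta_j^2+\varepsilon^2)\big],\\ \|h_j\|^2&=\rho_j^2\big[1+O(\varepsilon^2)\big],\qquad\|\Delta h_j\|=O(\rho_j\eta_j^2).\end{aligned} \tag{12}$$

*The implied constants depend only on $\vartheta$ and $\lambda$. If $\varepsilon=0$, then $n_1\le2J$. If $\varepsilon>0$, then $n_1\le C(\vartheta,\varepsilon)\log\log J$.*

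*Proof.* Put $\alpha_0=\sqrt{(1-\vartheta)/2}$ and $\alpha_1=\sqrt{(1+\vartheta)/2}$. We first find a smooth curve $u$ with $\langle u(s),u(s+\tau)\rangle=\varphi(\tau)$, $\|u\|=\|u'\|=1$, and $\|u''\|\le2$, such that

$$(\alpha_0+\varepsilon^2)\varphi(\tau)+\alpha_1\varphi'(\tau)-\varepsilon^2\le\max\{\alpha_0-\alpha_1\tau,0\}\qquad(|\tau|\le\log J). \tag{13}$$

The curve $u(s)=e^{-s^2/2}(s^i/\sqrt{i!})_{i\ge0}$, in the space of square-summable sequences, has $\varphi(\tau)=\varphi_0(\tau):=e^{-\tau^2/2}$ and $\|u''\|^2=3$. For this curve the left side of (13) equals

$$(\alpha_0-\alpha_1\tau)\varphi_0(\tau)-\varepsilon^2(1-\varphi_0(\tau)).$$

So (13) holds, with slack at least $\frac13\varepsilon^2\min\{1,\tau^2\}$. We use this curve when $\varepsilon=0$.

When $\varepsilon>0$, take

$$u(s)=m^{-1/2}(\cos\nu_is,\ \sin\nu_is)_{i\le m}\in R^{2m},\qquad \varphi(\tau)=m^{-1}\sum_i\cos\nu_i\tau,$$

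with independent standard normal frequencies $\nu_i$. Fix a small $\varepsilon_1>0$. For large $m$, with probability above $1/2$, the empirical second moment of the $\nu_i$ is within $\varepsilon_1$ of $1$ and the fourth moment is below $3.5$. On this event $\varphi$ and $\varphi'$ are $2$-Lipschitz.

The variables $\cos\nu_i\tau$ and $-\nu_i\sin\nu_i\tau$ have means $\varphi_0(\tau)$ and $\varphi_0'(\tau)$, and they are sub-Gaussian uniformly in $\tau$. Apply Hoeffding's inequality and a union bound on a grid of mesh $\varepsilon_1$. For some $m\le C(\varepsilon_1)\log\log J$, we obtain frequencies with the above moments for which

$$|\varphi-\varphi_0|+|\varphi'-\varphi_0'|=O(\varepsilon_1)\quad\text{on }[-2\log J,\,2\log J].$$

Divide the frequencies by their root mean square. The estimate persists on $[-\log J,\log J]$, and now $\|u'\|=1$ and $\|u''\|\le2$. The function $\varphi-\varphi_0$ vanishes at $0$ with its first three derivatives, and its fourth derivative is bounded by $7$. Therefore

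$$|\varphi-\varphi_0|+|\varphi'-\varphi_0'|=O(\min\{\varepsilon_1,|\tau|^3\})=O\big(\varepsilon_1^{1/3}\min\{1,\tau^2\}\big).$$

For small $\varepsilon_1$ this is absorbed by the slack, and (13) holds.

In either case, adjoin a unit vector $v$ orthogonal to the curve. For real $j\ge1$, set $s_j=\alpha_0\alpha_1\log j$ and

$$z_j=\alpha_0^{-1}j^{\alpha_0^2}(1+\eta_j)\big(u(s_j)+\varepsilon v\big),\qquad h_j=\rho_j\big((\alpha_0+\varepsilon^2)u(s_j)-\alpha_1u'(s_j)-\varepsilon v\big).$$

Define $f_1(z)=\max\{0,\langle h_1,z\rangle,\dots,\langle h_J,z\rangle\}$. If $\varepsilon=0$, restrict it to the span of the $z_j$ and $h_j$ with integer $j\le J$.

For $i,j\le J$ and $\tau=s_j-s_i$, inequality (13) and $1-x\le e^{-x}$ give

$$\langle h_i,u(s_j)+\varepsilon v\rangle\le\rho_i\alpha_0e^{-\alpha_1\tau/\alpha_0}=\alpha_0\rho_j,$$

with equality when $i=j$. Hence $f_1(z_j)=j^{-\vartheta}(1+\eta_j)$ and $h_j\in\partial f_1(z_j)$. The point $y_j=z_j+\lambda h_j$ therefore has proximal point $z_j$, and

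$$\nabla F_1(y_j)=h_j,\qquad F_1(y_j)=j^{-\vartheta}+j^{-\vartheta-1/2}+\tfrac\lambda2\|h_j\|^2 .$$

Since $\|h_j\|/\rho_j$ is independent of $j$, this gives the second line of (12).

Differentiation gives

$$\frac{dz_j}{dj}=\rho_j\Big[\Big((1+\eta_j)\alpha_0-\frac{\eta_j}{2\alpha_0}\Big)\big(u(s_j)+\varepsilon v\big)+(1+\eta_j)\alpha_1u'(s_j)\Big],$$

while $d^2z_j/dj^2$ and $dh_j/dj$ are $O(\rho_j/j)$. Thus $\Delta y_j=dz_j/dj+O(\rho_j\eta_j^2)$. The other estimates in (12) follow because $u(s_j),u'(s_j),v$ are orthonormal, $\alpha_0^2+\alpha_1^2=1$, and $\alpha_1^2-\alpha_0^2=\vartheta$. □

We shall add an oscillating variable $w$ to this example. For $0<\nu\le1/\lambda$, there is a finite convex $f_2\ge0$ with $f_2(0)=0$ whose regularization equals $\frac\nu2\|w\|^2$ on any prescribed ball. If $\lambda\nu<1$, take $f_2(w)=\nu\|w\|^2/(2-2\lambda\nu)$. If $\lambda\nu=1$, take a large multiple of $\|w\|$. The regularization of $f_1(y)+f_2(w)$ is the sum of the two regularizations.

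**Theorem 6.** *Fix $\lambda>0$, $\delta\in(0,1)$, $0<\beta<M$, and $\vartheta\in[\theta,1)$. There is $c>0$ with the following property. For all $R>0$ and $\bar k\ge16$, there are a convex $f:R^n\to R$ and an exact run with unit steps that satisfies (3), $\|x^1-\bar x\|=R$, and*

$$F(x^k)-f^*\ge f(p(x^k))-f^*\ge cR^2k^{-\vartheta}\qquad(1\le k\le\bar k). \tag{14}$$

*One can take $n=O(\bar k)$ if $\vartheta=\theta$, and $n=O(\log\log\bar k)$ if $\vartheta>\theta$.*

*Proof.* Let $\beta M=1$. Apply Lemma 5, with $\varepsilon=0$ if $\vartheta=\theta$ and with a small $\varepsilon>0$ otherwise. Put $\chi=(\delta^{-1}-1)\theta$ if $\ell>\beta$, and $\chi=0$ if $\ell=\beta$. In both cases (8) gives

$$\sigma\theta+\chi(\sigma-2-\gamma)=2,\qquad \delta\chi\le(1-\delta)\theta. \tag{15}$$

If $\ell>\beta$, then $2\ell\le1/\lambda$. In this case we add a scalar variable $w$ with $\nu=2\ell$ and set

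$$X_j=(y_j,w_j),\qquad w_j=(-1)^j\rho_j\sqrt{\chi/(4\ell)} .$$

If $\ell=\beta$, we take $f=f_1$ and $X_j=y_j$. Write $G_j=G(X_j)$.

We have $\Delta w_j=-2w_j(1+O(\eta_j^2))$ and $\ell+1/\ell=2+\gamma$. So, up to $O(\rho_j^2\eta_j^2)$, the new variable contributes $\chi\rho_j^2$ to $-\langle G_j,\Delta X_j\rangle$, contributes $(2+\gamma)\chi\rho_j^2$ to $\|\Delta X_j\|^2+\|G_j\|^2$, and contributes nothing to the decrease of $F$. From (12) and (15),

$$\frac{F(X_j)-F(X_{j+1})+\delta\langle G_j,\Delta X_j\rangle}{\rho_j^2}\ge(1-\delta)\big[\vartheta-\theta+(\vartheta+\tfrac12)\eta_j\big]-O(\eta_j^2),$$

$$\frac{-\sigma\langle G_j,\Delta X_j\rangle-\|\Delta X_j\|^2-\|G_j\|^2}{\rho_j^2}=\sigma(\vartheta-\theta)+\big(\sigma(\vartheta+\tfrac12)-1\big)\eta_j+O(\eta_j^2+\varepsilon^2).$$

Since $\sigma>2$, both expressions are positive for all $j\ge j_0$, where $j_0$ is independent of $J$. By the second and Lemma 1, some matrix satisfying (3) maps $\Delta X_j$ to $-G_j$. By the first, the unit step passes (5).

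Take $J=j_0+\bar k+3$. Then $x^k=X_{j_0+k}$ is a run with $\bar x=0$ and $f^*=0$. It satisfies $f(p(x^k))\ge(j_0+k)^{-\vartheta}$, and $\|x^1\|$ is bounded independently of $\bar k$. Replacing $f$ by $r^2f(\cdot/r)$ and $x^k$ by $rx^k$, with $r=R/\|x^1\|$, gives (14). □

Under the secant rule, one symmetric matrix must account for two consecutive steps. Four additional variables are enough to arrange this.

**Theorem 7.** *Suppose that $\delta<1/2$, $\kappa\ge10^4$, and $\lambda\sqrt{\beta M}\le1$. Then the conclusion of Theorem 6 holds for a secant run, with $\vartheta=10\delta/\sqrt\kappa$ and $n=O(\log\log\bar k)$. On the other hand, Theorem 4 applies to secant runs with an exponent $\theta\ge1.99\,\delta/\sqrt\kappa$.*

*Proof.* The expression $(\ell-\beta)(M-\ell)/\ell$ is largest at $\ell=\sqrt{\beta M}$. Hence $\theta\ge2\delta\sqrt\kappa/(\kappa+1)$, which gives the last statement.

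For the lower bound, let $\beta M=1$. Then $\lambda\le1$ and $\sigma\ge\sqrt\kappa$. Choose $r\in(\delta,1/2)$ with $\delta/r>0.99$, and put $Q=\vartheta/r$. Then

$$Q\le0.1,\qquad \sigma Q>9.9,\qquad Q>2\vartheta .$$

Choose $A,A'>0$ with $AA'=\vartheta$ and $A^2+A'^2=Q$.

Apply Lemma 5 with a small $\varepsilon>0$, and add $w\in R^4$ with $\nu=1$. Let $v_j$ denote the coordinate vectors of $R^4$, indexed modulo $4$. Define

$$P_j=-\langle\Delta y_j,h_{j+1}\rangle-\langle\Delta y_{j+1},\Delta h_j\rangle=\rho_j^2(\vartheta+O(\eta_j)),$$

$$w_j=A\rho_jv_j+\frac{P_{j-2}}{A\rho_{j-1}}v_{j-1}\qquad(j\ge3).$$

Then

$$\|w_j\|^2=\rho_j^2(Q+O(\eta_j)),\qquad \langle w_{j+1},w_{j+2}\rangle=P_j,\qquad \langle w_j,w_{j+2}\rangle=0. \tag{16}$$

Put $X_j=(y_j,w_j)$, so that $G_j=G(X_j)=(h_j,w_j)$. We apply Lemma 1 to the two-column matrices

$$S=[\Delta X_j,\ \Delta X_{j+1}],\qquad Y=[\Delta G_j,\ -G_{j+1}].$$

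The matrix $S^TY$ is exactly symmetric, because (16) gives

$$\langle\Delta X_{j+1},\Delta G_j\rangle+\langle\Delta X_j,G_{j+1}\rangle=-P_j+\langle w_{j+1}-w_j,w_{j+2}\rangle=0 .$$

By (12) and (16),

$$\rho_j^{-2}S^TY=\begin{pmatrix}2Q-2\vartheta&2\vartheta-Q\\2\vartheta-Q&Q\end{pmatrix}+O(\eta_j)=Q\left[(1-2r)\begin{pmatrix}2&-1\\-1&1\end{pmatrix}+2rI\right]+O(\eta_j).$$

The matrix in square brackets has smallest eigenvalue at least $(3-\sqrt5)/2>0.38$. Thus $\sigma S^TY\succeq(3.76-O(\eta_j))\rho_j^2I$. Also,

$$\rho_j^{-2}\operatorname{tr}(S^TS+Y^TY)=3+7Q-6\vartheta+O(\eta_j+\varepsilon^2)\le3.7+O(\eta_j+\varepsilon^2).$$

So (7) holds for small $\varepsilon$ and all $j\ge j_0$, with $j_0$ independent of $J$.

Lemma 1 now supplies a matrix satisfying (3) that maps $\Delta X_j$ to $\Delta G_j$ and $\Delta X_{j+1}$ to $-G_{j+1}$. Since $\langle\Delta X_j,\Delta G_j\rangle>0$, this matrix obeys (6), and it produces the next step.

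Finally,

$$F(X_j)-F(X_{j+1})=\rho_j^2(\vartheta+O(\eta_j)),\qquad -\langle G_j,\Delta X_j\rangle=\rho_j^2(Q+O(\eta_j)).$$

As $\vartheta=rQ>\delta Q$, the unit step passes (5) for large $j$. Shift the index and rescale as in Theorem 6. □

**Corollary 8.** *Let $0<\alpha<1$ and $0<h<2/((1+\alpha)L)$. Consider the iteration*

$$x^{k+1}=x^k-h\tilde g^k,\qquad \|\tilde g^k-\nabla\Phi(x^k)\|\le\alpha\|\nabla\Phi(x^k)\|,$$

*where $\Phi$ is convex, has an $L$-Lipschitz gradient, and has a minimizer within distance $R$ of $x^1$. The supremum of $\Phi(x^k)-\min\Phi$, over all dimensions, functions, and admissible errors, lies between two positive multiples of*

$$R^2k^{-\sqrt{1-\alpha^2}}.$$

*The multiples depend only on $\alpha,h,L$.*

*Proof.* Put $\lambda=1/L$, $\beta=1/(h(1+\alpha))$, and $M=1/(h(1-\alpha))$. Then $\beta>L/2$, and we set $\delta=1-L/(2\beta)$.

The error condition is exactly (7) for $S=\Delta x^k$ and $Y=-\nabla\Phi(x^k)$. By Lemma 1, the admissible steps are therefore the directions allowed by (3). The exact values of $\Phi$ satisfy (P1), which is all that Section 4 uses to bound $F(x^k)-f^*$. Since $2(1-\delta)\lambda\beta=1$, the unit step always passes (5).

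Here $\ell=\beta$, so $\theta=2\sqrt{\beta M}/(\beta+M)=\sqrt{1-\alpha^2}$. Theorem 4 gives the upper bound, and Theorem 6 with $\Phi=F$ gives the lower bound. □

We close with the limits of these results. They count outer iterations, not calls to the oracle for $f$. The lower bounds use exact values, so the loss against $1/k$ comes from the changing metric, and summable bundle errors cause no further loss in Theorem 4. The dimension of the examples grows with the horizon, although only like $\log\log\bar k$ when the exponent exceeds $\theta$. We make no claim that one fixed function on a fixed $R^n$ has the slow rate forever. Theorem 7 concerns the full freedom of rule (6) and says nothing about a particular formula such as BFGS. The exact exponent for secant runs is not determined here.
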